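# A short proof of the duality theorem for conic linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong duality theorem in Shapiro's survey of conic linear problems. The theorem characterizes dual attainment without a gap for problems with a finite optimal value, when the constraint space is finite dimensional or the optimal value function is bounded above on a nonempty open set. Under an interior point condition, it also gives dual attainment for such finite-valued problems in Banach spaces with closed cones and continuous data. The proof uses only the Hahn–Banach theorem and the open mapping theorem for linear operators. We also rederive the survey's principal duality results for its applications, and show that one converse stated there for continuous linear programs is false.

**Key words:** Conic linear programs, strong duality, sandwich theorem, open mapping theorem, problem of moments, continuous linear programming.

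**AMS subject classification:** 49N15, 90C46, 46A30

## 1 Introduction

This paper is concerned with the optimization problem

$$\operatorname*{Min}_{x\in C}\ \langle c,x\rangle\quad\text{subject to}\quad Ax+b\in K. \tag{1.1}$$

Here $X$ is a real linear space, $c$ is a linear functional on $X$, and $Y$ is a Hausdorff locally convex space with continuous dual $Y^*$. The mapping $A:X\to Y$ is linear, $b\in Y$, and $C\subset X$ and $K\subset Y$ are convex cones containing the origin.

Shapiro [11] studies when (1.1) has the same value as its Lagrangian dual and when the dual value is attained. His results form a series of propositions. We take as the main theorem Propositions 2.8 and 2.9 together, which conclude the general theory there. They are proved below as Theorem 2.1.

The proof in [11] follows the conjugate duality of Rockafellar [9]. It draws on the Fenchel–Moreau theorem, on continuity and subdifferentiability of convex functions, on two further results about subdifferentials [1, Propositions 2.131 and 2.134], and on Robinson's open mapping theorem for convex multifunctions [7]. Zălinescu [13] gives alternative proofs, also from general theorems of convex analysis. Algebraic criteria for a zero gap are studied in [4]. Simons [12] proves the existence part, in greater generality, directly from the Hahn–Banach theorem. In complete spaces he adds a category argument and successive approximations.

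Two observations shorten the proof. First, the boundary and interior cases both follow by placing a linear functional between the optimal value function and a line segment. Second, the required case of Robinson's theorem follows from the linear open mapping theorem, applied to a summation operator on an $\ell_1$ space. None of the results of convex analysis listed above is then needed. The saving concerns the theorem as a whole: under the Slater condition alone, the usual separation argument is about as short as ours.

Both steps build on known ideas. Lemma 2.1 is a form of the Mazur–Orlicz theorem [5] and of König's sandwich theorem, and its auxiliary functional is the one used in [12, Theorem 4]. The closest predecessor of Lemma 2.2 is due to de Jeu and Messerschmidt [2, Proposition 3.1]. Following Klee and Andô, they symmetrize the image of a ball, prove that its Minkowski norm is complete, and apply Banach's theorem. We keep the symmetrization and avoid the new norm and its completeness proof. The summation operator is a standard device for Banach disks, and convex series in open mapping theorems are treated by Jameson [3].

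Section 2 contains the whole proof. Section 3 specializes it to moment and semi-infinite problems. Section 4 treats continuous linear programs, without the decomposition of $L_\infty^*$ used in [11].

We call a set *absorbing* if its positive multiples cover the space. Banach spaces carry their norm topologies. Section 2 relies on the following textbook results (see [10], and [8] for finite dimensional separation).

* *Hahn–Banach theorem.* A real valued, subadditive, positively homogeneous function on a linear space has a linear minorant. In geometric form: suppose that a nonempty convex set $Q\subset Y$ has an interior point, or that $\dim Y<\infty$. If $b\notin\operatorname{int}Q$, then some nonzero $z^*\in Y^*$ satisfies $\langle z^*,y\rangle\le\langle z^*,b\rangle$ for all $y\in Q$.
* *Open mapping theorem.* A bounded linear operator from one Banach space onto another maps the unit ball onto a neighborhood of zero.

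We also use the elementary fact that a linear functional bounded on one side on a nonempty open set is continuous.

## 2 Conic linear problems

Denote problem (1.1) by $(P)$. Its dual $(D)$ is

$$\operatorname*{Max}_{y^*\in Y^*}\ \langle y^*,b\rangle\quad\text{subject to}\quad \langle y^*,k\rangle\le0\ \ \forall k\in K,\qquad \langle c,x\rangle+\langle y^*,Ax\rangle\ge0\ \ \forall x\in C. \tag{2.1}$$

This is the dual of [11], written without the adjoint of $A$. Optimal values and solution sets are denoted by val and Sol. The optimal value function

$$v(y):=\inf\{\langle c,x\rangle: x\in C,\ Ax+y\in K\}$$

satisfies $v(b)=\operatorname{val}(P)$. Its domain $\operatorname{dom}v:=\{y:v(y)<+\infty\}$ is the convex cone $K-A(C)$. Scaling and adding feasible points gives, for $t>0$ and $y,y'\in\operatorname{dom}v$,

$$v(0)\le0,\qquad v(ty)=tv(y),\qquad v(y+y')\le v(y)+v(y'). \tag{2.2}$$

The inequality $y^*\le v$ says that $\langle y^*,k-Ax\rangle\le\langle c,x\rangle$ for all $x\in C$ and $k\in K$. This is equivalent to the two constraints in (2.1). Hence $(D)$ is the problem

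$$\operatorname*{Max}_{y^*\in Y^*}\ \langle y^*,b\rangle\quad\text{subject to}\quad y^*\le v, \tag{2.3}$$

and in particular $\operatorname{val}(D)\le\operatorname{val}(P)$. We therefore look for linear minorants of $v$. The next lemma uses no topology, and no property of $v$ other than (2.2).

**Lemma 2.1** *Let $G\subset Y\times\mathbb R$ be convex, with projection $Z$ on $Y$. Suppose that $v(z)\ge\beta$ for all $(z,\beta)\in G$ and that $\operatorname{dom}v-Z$ is absorbing. Then there is a linear functional $f\le v$ such that $f(z)\ge\beta$ for all $(z,\beta)\in G$.*

**Proof.** Put

$$q(y):=\inf\{v(y+tz)-t\beta:\ t>0,\ (z,\beta)\in G\}.$$

The two hypotheses give $q(0)\ge0$ and $q<+\infty$, respectively. By (2.2) and convexity of $G$, the function $q$ is positively homogeneous and subadditive. Thus $q(y)+q(-y)\ge0$, so $q$ is real valued and has a linear minorant $f$. Evaluating at $y-tz$, we get

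$$f(y)+t(\beta-f(z))\le v(y),\qquad y\in Y,\ t>0,\ (z,\beta)\in G.$$

Letting $t\downarrow0$ gives $f\le v$, and taking $y=0$ gives $f(z)\ge\beta$. ∎

The regularity condition of [11] is $-b\in\operatorname{int}[A(C)-K]$, that is,

$$b\in\operatorname{int}(\operatorname{dom}v). \tag{2.4}$$

It is considered there in three settings.

**(H1)** The space $Y$ is finite dimensional.

**(H2)** There are a nonempty open set $N\subset Y$ and $\kappa\in\mathbb R$ such that $v\le\kappa$ on $N$.

**(H3)** Both $X$ and $Y$ are Banach spaces, $c$ and $A$ are continuous, and $C$ and $K$ are closed.

**Lemma 2.2** *Assumption* (H3) *and condition* (2.4) *imply* (H2).

**Proof.** Fix a feasible point $x_0$ of $(P)$. The set

$$\Gamma:=\{(u,y):\ x_0+u\in C,\ \ A(x_0+u)+b+y\in K,\ \ \|u\|\le1,\ \ \|y\|\le1\}$$

is closed and convex and contains the origin. Let $W$ be its projection on $Y$. Since $v\le\langle c,x_0\rangle+\|c\|$ on $b+W$, it suffices to show that $W$ is a neighborhood of zero.

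For any $y$, condition (2.4) provides a pair $(u,\varepsilon y)$, with $\varepsilon>0$, satisfying the first two constraints of $\Gamma$. By convexity, all small positive multiples of this pair lie in $\Gamma$. Hence the bounded set $S:=W\cap(-W)$ is absorbing. It follows that the bounded linear operator

$$T:\ell_1(S)\to Y,\qquad T\lambda:=\sum_{s\in S}\lambda_s s,$$

defined on the Banach space of absolutely summable real families indexed by $S$, is onto.

Let $\|\lambda\|_1\le1$. For each $s\in S$ choose $u_s$ with $(u_s,\operatorname{sign}(\lambda_s)s)\in\Gamma$. The series $\sum_s|\lambda_s|\,(u_s,\operatorname{sign}(\lambda_s)s)$ converges absolutely in $X\times Y$. Its partial sums lie in $\Gamma$, and hence so does its sum, whose second component is $T\lambda$. Thus $W$ contains the image of the unit ball under $T$, and the open mapping theorem completes the proof. ∎

We can now prove the duality theorem [11, Propositions 2.8 and 2.9].

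**Theorem 2.1** *Let* (H1) *or* (H2) *hold.*

(i) *Suppose that $\operatorname{val}(P)$ is finite. Then $\operatorname{val}(P)=\operatorname{val}(D)$ and $\operatorname{Sol}(D)\ne\emptyset$ iff*

$$\liminf_{t\downarrow0}\frac{v(b+td)-v(b)}{t}>-\infty\qquad\forall d\in Y. \tag{2.5}$$

(ii) *Suppose that $\operatorname{val}(P)$ is finite and* (2.4) *holds. Then $\operatorname{val}(P)=\operatorname{val}(D)$ and $\operatorname{Sol}(D)\ne\emptyset$. If $Y$ is a Banach space, $\operatorname{Sol}(D)$ is also bounded.*

(iii) *Suppose that $Y$ is a Banach space and $\operatorname{Sol}(D)$ is nonempty and bounded. Then* (2.4) *holds and $\operatorname{val}(P)=\operatorname{val}(D)$.*

*Assertion* (ii) *remains true with* (H3) *in place of* (H1) *or* (H2).

**Proof.** We first reduce (i) and (ii) to the case (H2). For (H3) this is Lemma 2.2. Under (H1), choose in $\operatorname{dom}v$ a basis $e_1,\dots,e_m$ of its linear span $L$. By (2.2), $v\le\sum_i\max\{v(e_i),0\}$ on the set $\{\sum_it_ie_i:0<t_i<1\}$, which is open in $L$. In (ii) we have $L=Y$. In (i) we may work in $L$, because $v=+\infty$ outside $L$, so that a linear minorant on $L$ extends to one on $Y$.

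(i) If $y^*\le v$ and $\langle y^*,b\rangle=v(b)$, then the quotient in (2.5) is at least $\langle y^*,d\rangle$. Conversely, fix $d\in\operatorname{int}(\operatorname{dom}v)$. By (2.5) there are $\gamma\in\mathbb R$ and $\tau>0$ such that

$$v(b+td)\ge v(b)+t\gamma,\qquad 0\le t\le\tau. \tag{2.6}$$

The point $b+\tau d$ is interior to the convex cone $\operatorname{dom}v$. Lemma 2.1 therefore applies to the segment

$$G:=\{(b+td,\ v(b)+t\gamma):0\le t\le\tau\}.$$

It gives a linear $f\le v$ with $f(b)=v(b)$. Since $f\le\kappa$ on $N$, this functional is continuous. By (2.3) it solves $(D)$, and there is no gap.

(ii) By homogeneity, (2.6) holds with $d=b$ and $\gamma=v(b)$. The preceding argument thus gives a dual solution and no gap. For boundedness, take $e\in N$ and $t>0$ with $b-te\in\operatorname{dom}v$. For $y^*\in\operatorname{Sol}(D)$ and $y\in N$,

$$t\langle y^*,y-e\rangle=\langle y^*,b-te\rangle+t\langle y^*,y\rangle-v(b)\le v(b-te)+t\kappa-v(b).$$

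The dual solutions are therefore uniformly bounded above on the neighborhood $N-e$ of zero, and so are bounded in norm.

(iii) If (2.4) fails, separate $b$ from the cone $\operatorname{dom}v$. This gives a nonzero $z^*\in Y^*$ with $z^*\le0$ on $\operatorname{dom}v$ and $\langle z^*,b\rangle\ge0$. By (2.3), adding any positive multiple of $z^*$ to a dual solution gives another one, contrary to boundedness. So (2.4) holds. Then $-\infty<\operatorname{val}(D)\le\operatorname{val}(P)<+\infty$, and (ii) applies. ∎

Finiteness of $\operatorname{val}(P)$ is not written in [11, Proposition 2.9], but it is needed there. Under (2.4) the only other possibility is $\operatorname{val}(P)=-\infty$, and then the two values agree while $(D)$ is infeasible. The proof also shows that (2.5) needs to be checked in only one interior direction (for finite dimensions, cf. [8, Theorem 23.3]).

Baire's theorem enters only through the linear open mapping theorem. A tool of that strength cannot be avoided. Indeed, let $T$ be a bounded linear surjection of Banach spaces, and minimize $r$ subject to $\|x\|\le r$ and $Tx+b=0$. Assertion (ii) at $b=0$ bounds the dual feasible set by some $\rho$. At a general $b$ it then gives $\inf\{\|x\|:Tx=-b\}\le\rho\|b\|$, so $T$ is open.

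When $\operatorname{int}K\neq\emptyset$, assumption (H2) holds because $v\le0$ on $K$. In this case (2.4) is equivalent to the Slater condition

$$A\bar x+b\in\operatorname{int}K\quad\text{for some }\bar x\in C. \tag{2.7}$$

Clearly (2.7) implies (2.4). For the converse, take $e\in\operatorname{int}K$ and $t>0$ with $b-te\in\operatorname{dom}v$, and note that $te+K\subset\operatorname{int}K$.

Replacing the segment by an open set yields the other general duality result of the survey [11, Proposition 2.3(ii)]. It needs none of (H1)–(H3). Write $\operatorname{lsc}v(b):=\sup_U\inf_Uv$, where $U$ ranges over the neighborhoods of $b$.

**Proposition 2.1** *If $\operatorname{lsc}v(b)<+\infty$, then $\operatorname{val}(D)=\operatorname{lsc}v(b)$.*

**Proof.** The inequality "$\le$" follows from (2.3) and continuity of $y^*$. Let $\beta<\operatorname{lsc}v(b)$ be real, and choose an open convex $U\ni b$ on which $v\ge\beta$. By hypothesis $U$ meets $\operatorname{dom}v$, so Lemma 2.1 applies to $G:=U\times\{\beta\}$. The resulting $f\le v$ is at least $\beta$ on $U$, and hence is continuous. Thus $\operatorname{val}(D)\ge f(b)\ge\beta$. ∎

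## 3 Problem of moments and semi-infinite programming

Let $\mathcal C$ be a convex cone of finite signed measures on a measurable space $\Omega$, and let $\phi,\psi_1,\dots,\psi_p$ be integrable with respect to each of them. Put $A\mu:=(\int\psi_i\,d\mu)_{i=1}^p$. Let $K\subset\mathbb R^p$ be a closed convex cone with positive dual cone $K^*$. The moment problem and its dual are

$$\operatorname*{Max}_{\mu\in\mathcal C}\ \int\phi\,d\mu\quad\text{subject to}\quad A\mu-b\in K, \tag{3.1}$$

$$\operatorname*{Min}_{x\in-K^*}\ b\cdot x\quad\text{subject to}\quad\int\Big(\sum_ix_i\psi_i-\phi\Big)d\mu\ge0\quad\forall\mu\in\mathcal C. \tag{3.2}$$

Up to the sign of the objectives, these are (1.1) and (2.1) with data $-\phi$ and $-b$, and (H1) holds. Theorem 2.1, together with weak duality when the value is infinite, gives [11, Proposition 3.4].

**Corollary 3.1** *If $b\in\operatorname{int}[A(\mathcal C)-K]$, then* (3.1) *and* (3.2) *have the same value. When this value is finite, the solution set of* (3.2) *is nonempty and bounded. Conversely, if that set is nonempty and bounded, then $b\in\operatorname{int}[A(\mathcal C)-K]$.*

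Now let $\Omega$ be a compact metric space, let the functions be continuous, and let $\mathcal C$ consist of all finite nonnegative Borel measures. The constraint in (3.2) then reads $\sum_ix_i\psi_i\ge\phi$ on $\Omega$. This is a problem of the form (1.1) in $Y=C(\Omega)$, whose nonnegative cone has interior points, and its dual is (3.1).

Suppose that its value is finite. By Theorem 2.1, problem (3.1) attains the same value iff (2.5) holds for the value function of (3.2). It does so on a bounded solution set iff $\sum_i\bar x_i\psi_i>\phi$ on $\Omega$ for some $\bar x\in-K^*$. This is [11, Proposition 4.2].

## 4 Continuous linear programming

All function spaces in this section are over $[0,1]$. Let $c\in L_1^{n_1}$, $a\in C[0,1]^{n_2}$ and $h\in L_\infty^{n_3}$. Let $M(s,t)$ be a continuous $n_2\times n_1$ matrix function, and let $H(t)$ be an $n_3\times n_1$ matrix with entries in $L_\infty$. Put $(Bx)(t):=\int_0^tM(s,t)x(s)\,ds$. The problem $(CLP)$ is

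$$\operatorname*{Min}_{x\in L_\infty^{n_1}}\ \int c^Tx\,dt\quad\text{subject to}\quad Bx\ge a,\quad Hx\ge h,\quad x\ge0. \tag{4.1}$$

Inequalities are componentwise, and in $L_1$ and $L_\infty$ they hold almost everywhere. For a vector $\pi$ of finite Borel measures, put $(B^*\pi)(s):=\int_{[s,1]}M(s,t)^Td\pi(t)$. Fubini's theorem gives $\langle\pi,Bx\rangle=\int(B^*\pi)^Tx\,ds$. The dual $(CLP')$ of [11], which goes back to Pullan [6] for constant matrices, reads before integration by parts

$$\operatorname*{Max}_{\pi\ge0,\ 0\le\eta\in L_1^{n_3}}\ \int a^Td\pi+\int h^T\eta\,dt\quad\text{subject to}\quad B^*\pi+H^T\eta\le c. \tag{4.2}$$

Problem (4.1) has the form (1.1) with $Y=C[0,1]^{n_2}\times L_\infty^{n_3}$, $Ax=(Bx,Hx)$, $b=-(a,h)$ and the nonnegative cones. Write the variable of $(D)$ as $y^*=-(\pi,\mu)$, with $\mu\in(L_\infty^*)^{n_3}$. Then $(CLP')$ is $(D)$ restricted to those $\mu$ that have an integrable density. The Slater condition (2.7) becomes

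$$B\bar x\ge a+\varepsilon,\quad H\bar x\ge h+\varepsilon\qquad\text{for some }\bar x\ge0\text{ and }\varepsilon>0. \tag{4.3}$$

Under (4.3) the restriction removes no solution of $(D)$. We show this by changing a feasible point on a set of small measure, as in the needle variations of control theory. This gives the direct part of [11, Proposition 5.2].

**Proposition 4.1** *Under* (4.3), *$\operatorname{val}(CLP)=\operatorname{val}(CLP')$. If this value is finite, then $\operatorname{Sol}(CLP')$ is nonempty and bounded.*

**Proof.** By weak duality we may assume that $\alpha:=\operatorname{val}(CLP)$ is finite. By Theorem 2.1(ii), it suffices to show that $\mu$ has a density for every solution $-(\pi,\mu)$ of $(D)$. Dual feasibility and the equality $\langle\pi,a\rangle+\langle\mu,h\rangle=\alpha$ give

$$\langle\mu,Hx-h\rangle\le\langle c,x\rangle-\alpha-\langle\pi,Bx-a\rangle\qquad\forall x\ge0. \tag{4.4}$$

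Given $\delta>0$, fix a feasible $x$ with $\langle c,x\rangle\le\alpha+\delta$. For a measurable set $E$, apply (4.4) to the function equal to $\bar x$ on $E$ and to $x$ elsewhere. Since $\pi$ and $\mu$ are nonnegative,

$$\varepsilon\sum_i\langle\mu_i,1_E\rangle\le\delta+\int_E(c-B^*\pi)^T(\bar x-x)\,dt.$$

As $\delta$ is arbitrary, $\langle\mu_i,1_E\rangle$ tends to zero with the Lebesgue measure of $E$. Hence $E\mapsto\langle\mu_i,1_E\rangle$ is countably additive and absolutely continuous. Its Radon–Nikodym density represents $\mu_i$ on simple functions, and so by continuity on $L_\infty$. ∎

The second duality result [11, Proposition 5.3] follows from the first. Let $\Phi_\delta$ be the feasible set of (4.1) with $(a,h)$ replaced by $(a-\delta,h-\delta)$. The hypothesis below is implied by assumption (C1) of [11].

**Proposition 4.2** *Suppose that $(CLP)$ is feasible and that $\Phi_{\delta_0}$ is bounded for some $\delta_0>0$. Then $(CLP)$ has an optimal solution and $\operatorname{val}(CLP)=\operatorname{val}(CLP')$.*

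**Proof.** Put $\beta:=\operatorname{val}(CLP')\le\operatorname{val}(CLP)<+\infty$. For $0<\delta\le\delta_0$, the relaxed problem satisfies (4.3) and has a finite value. By Proposition 4.1 this value is attained in its dual. Restoring $(a,h)$ leaves the dual constraints unchanged and does not decrease the dual objective. So the relaxed value is at most $\beta$.

The nested bounded sets

$$\{x\in\Phi_\delta:\langle c,x\rangle\le\beta+\delta\},\qquad 0<\delta\le\delta_0,$$

are therefore nonempty. They are weak* closed, since the pointwise constraints can be integrated over measurable sets, after which every constraint has the form $\int w^Tx\,dt\ge r$ with $w\in L_1^{n_1}$. By the Banach–Alaoglu theorem they have a common point. This point is feasible for $(CLP)$ and has cost at most $\beta$. ∎

Proposition 5.2 of [11] also asserts that (4.3) holds whenever $\operatorname{Sol}(CLP')$ is nonempty and bounded. This converse is false. Take $n_1=n_2=n_3=1$ and

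$$c=1,\qquad M=0,\qquad a=-1,\qquad H=0,\qquad h(t)=-t.$$

Then $(CLP')$ maximizes $-\pi([0,1])-\int t\,\eta(t)\,dt$ over $\pi,\eta\ge0$, and its only solution is $(0,0)$. Yet (4.3) would require $t\ge\varepsilon$ almost everywhere. By Theorem 2.1(iii), the nonempty set $\operatorname{Sol}(D)$ is unbounded here, so the equality of the two dual solution sets in [11, Proposition 5.1] fails as well. The converse is correct for the dual $(D)$ in the full space $Y^*$, where it is a case of Theorem 2.1(iii).
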